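# An Algorithm for Proposing Small Sparse Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Flow-based improvement turns a set that overlaps a good cut into a good cut, but that set has to come from somewhere. We give a deterministic algorithm, `Propose`, that supplies such sets for all small sparse cuts of a graph at once. Fix $\epsilon,\eta>0$. Given an $n$-vertex graph and parameters $k$ and $\phi$, the algorithm runs in time $n^{O(k^\epsilon)}$ and lists $O(n^2)$ sets whose ratio of border to weight is $O(\phi)$. Every set $C$ of weight at most $k$ and ratio at most $\phi$ is covered, except for an $\eta$ fraction, by listed sets whose total weight is $O(k^\epsilon)$ times that of $C$.

It follows that, for every fixed $\delta>0$, the minimum quotient cut has a constant-factor approximation in time $2^{O(n^\delta)}$, provided an optimal set holds a polynomially small fraction of the total weight. If polynomially smaller sets are also worse than the optimum by a large constant factor, we obtain an approximation scheme in subexponential time. The same analysis gives a constant-factor approximation, in time $n^{O(k^\epsilon)}$, for cutting a graph into parts of weight $k$ when parts of weight $O(k^{1+\epsilon})$ are allowed.

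## 1 Introduction

The minimum quotient cut problem asks for a set of vertices, holding at most half the weight of a graph, whose edge border is small relative to its weight. Andersen and Lang [2] showed that a rough guess at the answer is enough. Their algorithm `Improve` takes a proposed set and, using minimum cut computations, returns a cut competitive with every set that the proposal overlaps well. They observed that constant-factor approximation therefore reduces to finding a proposal correlated with the optimum. In their experiments the proposals came from spectral partitioning and METIS.

We ask how to produce proposals with a worst-case guarantee. A graph can have exponentially many sparse sets of weight $k$, and it is not evident that a short list can account for all of them, still less that such a list can be found without enumerating them.

We show that $O(n^2)$ sparse sets suffice, and that they can be found in time $n^{O(k^\epsilon)}$. Each sparse set of weight at most $k$ lies almost entirely inside a union of listed sets that is heavier by a factor of only $O(k^\epsilon)$. The listed sets lose only a constant factor in sparsity. This constant does not depend on the graph, on $k$, or on the sparsity itself.

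Suppose that an optimal quotient cut holds a polynomially small fraction of the weight. Then the list contains a constant-factor approximation, found in subexponential time. If polynomially smaller sets are worse by a large constant factor, then a few listed sets nearly cover the optimum, and applying `Improve` to their union gives a nearly optimal cut. We do not obtain a polynomial-time algorithm, and we prove no new guarantee for graphs whose good cuts are all balanced.

The algorithm alternates between a linear program and a flow computation. The linear program describes a random sparse set that is not yet covered, through its marginals on $O(k^\epsilon)$ vertices at a time. For each vertex $s$, we propose the vertices that have a noticeable chance of lying in the set together with $s$. The main work is to prove that flow-based improvement of one of these proposals loses only a constant factor.

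### 1.1 Related Work

Several polynomial-time algorithms find small sparse sets. Given that some set has volume $k$ and conductance $\phi$, Kwok and Lau [15] and Oveis Gharan and Trevisan [19] find a set of volume $O(k^{1+\epsilon})$ and conductance $O(\sqrt{\phi/\epsilon})$. With size $O(k)$, Räcke [20] achieves ratio $O(\log n)$, Bansal et al. [6] achieve $O(\sqrt{\log n\log(n/k)})$, and Anand et al. [1] achieve a ratio logarithmic in the size of the optimal border. The bicriteria algorithms of [14, 16] for partitioning into parts of size $k$ also lose logarithmic factors. Each of these approximation ratios is unbounded.

Without a size constraint, Arora, Rao and Vazirani [5] achieve $O(\sqrt{\log n})$, and a recent preprint [17] shows that every constant factor is NP-hard. The subexponential algorithms of Arora, Barak and Steurer [3] lose a square root, as in Cheeger's inequality. See [9] for the question of a constant factor in subexponential time. Arora, Ge and Sinop [4] give an approximation scheme in time $2^{O(r)}\mathrm{poly}(n)$ when sets of size at most $n/r$ are worse than the optimum by a factor of order $\sqrt{\log n\log r}$. Our scheme needs only a constant gap, but unlike theirs it requires an unbalanced optimum.

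Our relaxation is that of Sherali and Adams [21], whose subexponential levels were applied to Max-Cut and Unique Games by Hopkins, Schramm and Trevisan [11]. Several other ingredients have earlier sources.

- Rounding by a flow computation is advocated in [2], and the penalty on vertices outside the proposal is varied by Orecchia and Zhu [18].
- Using a rounding procedure as a separation oracle goes back at least to Carr et al. [8].
- Representing a set by its first element in a random order is Broder's min-hashing [7].
- Suppressing weak correlations by independent repetition is familiar from the orthogonal separators used in [6].
- The greedy step in Lemma 2.4 follows the container method of Kleitman and Winston [13].

### 1.2 Preliminaries

Let $G=(V,E)$ be an undirected graph on $n$ vertices, with nonnegative integer edge weights $w(u,v)$ and positive integer vertex weights $\pi(v)$. As in [2], the total weight $\pi(V)$ is polynomial in $n$. We write $\partial(S)$ for the weight of the edges leaving $S$, and

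$$Q(S)=\frac{\partial(S)}{\min(\pi(S),\pi(V\setminus S))}$$

for the quotient score. A nonempty set $S$ is *$(k,\phi)$-sparse* if $\pi(S)\le k$ and $\partial(S)\le\phi\,\pi(S)$. Let $\phi_k$ be the least $\phi$ for which such a set exists, or $\infty$ if there is none.

Running times omit factors polynomial in the input length, and constants in $O(\cdot)$ may depend on $\epsilon$ and $\eta$. We write $x_+=\max(x,0)$, and $\|\cdot\|$ is the $\ell_1$ norm.

We use Helly's theorem and the following three results.

**Fact 1.1** ([2, Theorem 2.1]). *Let $\pi(A)\le\pi(V)/2$. If $\beta>0$ and*
$$\frac{\pi(A\cap C)}{\pi(C)}\ge\frac{\pi(A)}{\pi(V)}+\beta\,\frac{\pi(V\setminus A)}{\pi(V)},$$
*then* `Improve`$(A)$ *returns in polynomial time a set $S$ with $Q(S)\le Q(C)/\beta$.*

**Fact 1.2** (ellipsoid method [10]). *Suppose a polyhedron in $\mathbb R^N$ is empty and is defined by inequalities of bit length at most $b$. Given an oracle that returns a violated inequality for any rational point, one can find an infeasible subsystem with $\mathrm{poly}(N,b)$ time and oracle calls.*

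**Fact 1.3** (Kleinberg and Tardos [12]). *Give each vertex a list of permitted labels. Suppose there are probability vectors $x_v$, supported on the permitted labels, with $\frac12\sum_{uv\in E}w(u,v)\|x_u-x_v\|\le Z$. Then one can find in polynomial time a permitted labeling in which the edges with differently labeled ends have weight at most $2Z$.*

## 2 The cut proposal algorithm

This section proves our main theorem, which says that one list serves every sparse set of weight at most $k$.

**Theorem 2.1.** *For all $\epsilon,\eta\in(0,1]$ there is a constant $K$ with the following property. Given $G$, an integer $k\ge1$ and a rational $\phi>0$, the algorithm* `Propose` *runs in time $n^{O(k^\epsilon)}$ and outputs a list $\mathcal L$ of at most $n^2+n+1$ sets.*

1. *Every member of $\mathcal L$ is $(Kk^{1+\epsilon},K\phi)$-sparse.*
2. *For every $(k,\phi)$-sparse set $C$, there are $S_1,\dots,S_\ell\in\mathcal L$ with*
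$$\pi\Big(C\setminus\bigcup_i S_i\Big)<\eta\,\pi(C)\qquad\text{and}\qquad\sum_i\pi(S_i)\le Kk^\epsilon\,\pi(C).$$

### 2.1 Overview of the proof of the main theorem

We first fix the parameters. The following depend only on $\epsilon$ and $\eta$:

$$m=\lceil5/\epsilon\rceil,\qquad L=8(m+3),\qquad j_i=\lceil8/\eta\rceil L^i\ \ (0\le i\le m+1),\qquad J=j_{m+1},$$

$$\kappa=900J(m+1),\qquad M=\lceil36(m+1)/\eta\rceil,\qquad K=M(51J)^5.$$

The remaining ones depend on $k$:

$$\rho=\lceil50Jk^{\epsilon/5}\rceil,\qquad R=2\rho^4,\qquad\theta=\rho^{-5}.$$

We have $k\le\rho^m$, $\rho\ge256$, $R=O(k^\epsilon)$, $M/\theta\le Kk^\epsilon$, and $7\kappa M\le K$.

The relaxation describes a random pair $Y\subseteq X\subseteq V$. Here $X$ stands for a sparse set, and $Y$ for its uncovered part. Each vertex has three possible states: in $Y$, in $X\setminus Y$, or outside $X$.

**Definition 2.1.** *A* local solution *assigns to each $T\subseteq V$ with $|T|\le R$ a distribution $\mu_T$ on the states of the vertices in $T$. These distributions must agree on common vertices. Write*

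$$p_v=\Pr[v\in X],\quad q_v=\Pr[v\in Y],\quad p_{sv}=\Pr[s,v\in X],\quad q_{sv}=\Pr[s\in X,\ v\in Y],$$

*and let $d(u,v)$ be the probability that exactly one of $u,v$ lies in $X$. We also require*

$$\sum_v\pi(v)\,p_{sv}\le k\,p_s\quad\text{for all }s.\tag{1}$$

*The polytope $\mathcal P$ consists of the local solutions satisfying*

$$\sum_v\pi(v)p_v=1,\qquad\sum_v\pi(v)q_v\ge\eta,\qquad\sum_{uv\in E}w(u,v)\,d(u,v)\le\phi.$$

This polytope has $n^{O(R)}$ variables and constraints.

**Definition 2.2.** *For a local solution and a vertex $s$ with $p_s>0$, the* proposal *at $s$ and its enlargement are*
$$A_s=\{v:q_{sv}\ge\theta p_s\},\qquad A_s^+=\{v:p_{sv}\ge\theta p_s/2\}.$$

By (1), $\pi(A_s)\le k/\theta$ and $\pi(A_s^+)\le2k/\theta$.

The central lemma assigns vertices fractionally to proposals. Adjacent vertices receive nearly the same assignment unless the relaxation pays to separate them. It is proved in Section 2.3.

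**Lemma 2.1.** *For every local solution there are nonnegative vectors $z_v$, $v\in V$, indexed by the vertices $s$ with $p_s>0$, such that the following hold.*

1. *$\|z_v\|\le p_v$, and $z_v(s)=0$ unless $v\in A_s^+$.*
2. *If $q_v\ge\eta p_v/2$, then $\sum_{s:\,v\in A_s}z_v(s)\ge p_v/(6(m+1))$.*
3. *$\|z_u-z_v\|\le7\kappa\,d(u,v)$ for all $u,v$.*

For a vertex $s$ and a set $S$, consider the linear constraint

$$\sum_{v\in S}\pi(v)\,q_{sv}\le\frac{\theta}{M}\,\pi(S)\,p_s.\tag{2}$$

It says that, given $s\in X$, the set $Y$ occupies little of $S$. The next two lemmas are proved in Section 2.2.

**Lemma 2.2.** *Given a point of $\mathcal P$, at most $n$ minimum cut computations find a vertex $s$ and a $(Kk^{1+\epsilon},K\phi)$-sparse set $S$ for which (2) is violated.*

**Lemma 2.3.** `Propose` *finds in time $n^{O(k^\epsilon)}$ at most $n^2+n+1$ pairs $(s,S)$ such that no point of $\mathcal P$ satisfies all their constraints (2). Each of these sets $S$ is $(Kk^{1+\epsilon},K\phi)$-sparse.*

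*Proof of Theorem 2.1.* The list consists of the sets from Lemma 2.3, so only assertion 2 remains. Let $C$ be $(k,\phi)$-sparse, and let $C'\subseteq C$ satisfy $\pi(C')\ge\eta\pi(C)$. Take $(X,Y)=(C,C')$ with probability $1/\pi(C)$, and $(\emptyset,\emptyset)$ otherwise. This distribution gives a point of $\mathcal P$, so it violates (2) for some listed pair $(s,S)$. Necessarily $s\in C$, and

$$\pi(S\cap C')>\frac{\theta}{M}\,\pi(S).$$

Start with $C'=C$. While $\pi(C')\ge\eta\pi(C)$, choose such a set $S$ and remove its vertices from $C'$. The removed parts are disjoint, so the chosen sets have total weight at most $(M/\theta)\pi(C)\le Kk^\epsilon\pi(C)$. ∎

### 2.2 The `Propose` algorithm

For a proposal $A_s$, define

$$\mathrm{cost}_s(S)=\frac{\partial(S)}{7\kappa\phi}+\pi(S)-M\,\pi(S\cap A_s).$$

One minimum cut computation minimizes this function. Divide the edge weights by $7\kappa\phi$. Join a source to each $v\in A_s$ with capacity $(M-1)\pi(v)$, and join each $v\notin A_s$ to a sink with capacity $\pi(v)$. The cut that places $S$ with the source has capacity $\mathrm{cost}_s(S)+(M-1)\pi(A_s)$. This is the augmented graph of `Improve`, with a different penalty on vertices outside the proposal.

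> `Propose`$(G,k,\phi)$
>
> **Main loop.** Run the ellipsoid method, answering each query as follows.
> 1. If the point violates a constraint of $\mathcal P$, return that constraint.
> 2. Otherwise form the proposals $A_s$ and minimize each $\mathrm{cost}_s$. Record a pair $(s,S)$ with $\mathrm{cost}_s(S)<0$, and return its constraint (2).
>
> **Pruning.** Examine the recorded pairs in turn. Discard a pair if $\mathcal P$ and the constraints of the other remaining pairs are still infeasible.
>
> **Output.** Return the sets $S$ from the remaining pairs.

*Proof of Lemma 2.2.* Take the vectors from Lemma 2.1, and let $S_{s,\lambda}=\{v:z_v(s)>\lambda\}$. Assertions 3 and 1 give

$$\sum_s\int_0^\infty\partial(S_{s,\lambda})\,d\lambda\le7\kappa\phi,\qquad\sum_s\int_0^\infty\pi(S_{s,\lambda})\,d\lambda\le1.$$

The vertices with $q_v<\eta p_v/2$ contribute at most $\eta/2$ to $\sum_v\pi(v)q_v$. The other vertices therefore contribute at least $\eta/2$ to this sum, and hence also to $\sum_v\pi(v)p_v$. By assertion 2,

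$$\sum_s\int_0^\infty\pi(S_{s,\lambda}\cap A_s)\,d\lambda\ge\frac{\eta}{12(m+1)}\ge\frac3M.$$

Thus $\sum_s\int_0^\infty\mathrm{cost}_s(S_{s,\lambda})\,d\lambda\le1+1-3<0$, and one of the minimum cut computations finds a set of negative cost.

Let $\mathrm{cost}_s(S)<0$. Then $S$ is nonempty, $\partial(S)<7\kappa M\phi\,\pi(S)$, and $\pi(S)<M\pi(S\cap A_s)\le Mk/\theta$. So $S$ is $(Kk^{1+\epsilon},K\phi)$-sparse. Finally,

$$\sum_{v\in S}\pi(v)q_{sv}\ge\theta p_s\,\pi(S\cap A_s)>\frac{\theta}{M}\,\pi(S)\,p_s.\qquad∎$$

*Proof of Lemma 2.3.* Intersect $\mathcal P$ with the constraints (2) for all vertices $s$ and all $(Kk^{1+\epsilon},K\phi)$-sparse sets $S$. By Lemma 2.2 the result is empty, and the main loop is a separation oracle for it. Fact 1.2 gives an infeasible subsystem in time $n^{O(R)}$. Pruning solves one linear program per recorded pair and leaves a minimal infeasible family.

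The constraints (2) involve only the $n^2+n$ quantities $p_s$ and $q_{sv}$. Project $\mathcal P$ onto these coordinates. Each remaining constraint cuts out a convex subset of the projection, and these subsets form a minimal family with empty intersection. By Helly's theorem there are at most $n^2+n+1$ of them. ∎

### 2.3 Assigning vertices to proposals

It remains to prove Lemma 2.1. The construction below is used only in the analysis.

Suppose the local solution came from a genuine distribution. We could intersect a constant number of independent copies of $X$, and assign every vertex of the intersection to its first member in a random order. Two vertices in the intersection would always agree. A local solution, however, lets us inspect only $R$ vertices. We first show that this suffices to identify the first member with constant probability. We then combine these identification procedures so that their success varies slowly from vertex to vertex.

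Put $\tau=1/(100J)$. For a number $p>0$, a *band* is a set
$$B=\{v:e^{-\tau}p<p_v\le p\}.$$
Fix a band, and let $\sigma$ be a uniformly random order on $B$. Given $j$ independent copies $(X_1,Y_1),\dots,(X_j,Y_j)$, write
$$D=B\cap X_1\cap\dots\cap X_j.$$

Probabilities involving these copies are interpreted as follows. Once auxiliary random choices such as $\sigma$ are fixed, each event below depends on the states of at most $R$ vertices. We evaluate it in the product $\mu_T^{\,j}$, for any permitted $T$ containing those vertices, and then average over the auxiliary choices. Consistency makes the answer independent of $T$. Sums of probabilities are evaluated term by term.

**Definition 2.3.** *A* probe *at $t\in B$ is a rule that uses $\sigma$ to choose at most $\rho^3+\rho+1$ vertices, of which at most $\rho^3$ are* candidates. *It reads their states in all copies, and then either fails or outputs a candidate belonging to $D$. It fails whenever $t\notin D$.*

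**Lemma 2.4.** *Each $t\in B$ has a* type *$i\in\{1,\dots,m+1\}$ and a probe using $j=j_i$ copies such that*

$$\Pr[\text{the probe succeeds}]\ge0.4\,p^j,\tag{3}$$

$$\sum_{r\in B}\Pr[r\in D\text{ and the probe outputs a vertex later than }r]\le\rho^{-3}p^j.\tag{4}$$

*Proof.* Until the last step, condition on $t\in D$. The copies remain independent. Put $y(s)=p_{st}/p_t$, so that $\sum_sy(s)\le k$ by (1).

*Choosing the number of copies.* For $j\ge1$, let $a(j)$ be the largest integer $a\ge0$ for which there is an auxiliary random set $F\subseteq B$ with

$$|F|\le\rho,\qquad\Pr[s\in F]\le\rho^{-a}\ \text{ for all }s,\qquad\Pr[F\cap D\ne\emptyset]\ge1/2,$$

where $D$ is formed from $j$ copies. The set $\{t\}$ works for $a=0$. For $a>m$, the last probability is at most $k\rho^{-a}<1/2$. Hence $a(j)\in\{0,\dots,m\}$.

Adding copies shrinks $D$, so $a(j)$ is nonincreasing. There is therefore an $i\in\{1,\dots,m+1\}$ with $a(j_{i-1})=a(j_i)$. Call this common value $a$, and put $h=j_{i-1}$ and $j=j_i=Lh$.

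*Finding a container.* Let $D'$ be the intersection formed from $h$ copies, and define

$$W(F)=\{s\in B:\Pr[s\in D',\ F\cap D'=\emptyset]\ge1/\rho\}.$$

Start with $F=\emptyset$. While $|W(F)|>\rho^{a+2}$, add a uniformly random member of $W(F)$ to $F$. Each step reduces $\Pr[F\cap D'=\emptyset]$ by at least $1/\rho$, so there are at most $\rho$ steps. Each vertex consequently enters $F$ with probability at most $\rho^{-(a+1)}$.

Since $a(h)=a$, this random set meets $D'$ with probability less than $1/2$. Fix an outcome $F$ with $\Pr[F\cap D'=\emptyset]>1/2$, and let $W=W(F)$. Then $|W|\le\rho^{a+2}$.

*The probe.* Split the $j$ copies into $L$ blocks of $h$ copies. A block *passes* if its own intersection misses $F$. Let $\mathcal E$ be the event that at least $L/4$ blocks pass. The candidate set $U$ consists of the first $\rho^3$ members of $W$ in the order $\sigma$, or all of $W$ if there are fewer. The probe succeeds if $t\in D$, $\mathcal E$ holds, and $U\cap D\neq\emptyset$. It then outputs the first member of $U\cap D$.

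For $r\in B\setminus W$, a given block passes and contains $r$ with probability less than $1/\rho$. Take a union bound over the choices of $L/4$ passing blocks, and use one further block to obtain a factor $y(r)$. This gives

$$\sum_{r\in B\setminus W}\Pr[\mathcal E,\ r\in D]\le2^L\rho^{-L/4}\sum_ry(r)\le k\rho^{-L/8}\le\rho^{-3}.\tag{5}$$

A vertex of $D$ that precedes the output cannot belong to $W$. So (5) bounds the conditional version of the sum in (4).

*The probability of success.* Let $F^*$ be a random set witnessing $a(j)=a$, chosen independently of $\sigma$. It meets $D$ with probability at least $1/2$. If it does so and the probe fails, one of three events occurs.

- The event $\mathcal E$ fails. By Hoeffding's inequality this has probability at most $e^{-L/8}<0.01$.
- The event $\mathcal E$ holds and $D$ meets $F^*\setminus W$. By (5) this has probability at most $\rho^{-3}$.
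- The set $D$ meets $F^*\cap W$ and misses $U$.

The third event is impossible if $|W|\le\rho^3$. Otherwise let $s^*$ be the next member of $W$ after $U$. Given $U$, it is uniform on $W\setminus U$. The third event has probability at most

$$\rho^{-a}\sum_{s\in W}\Pr[s\in D,\ U\cap D=\emptyset]\le\rho^{-a}|W|\Pr[s^*\in D,\ U\cap D=\emptyset]\le\frac{\rho^2}{\rho^3+1}.$$

For the last inequality, condition on the unordered set $U\cup\{s^*\}$ and its states. The event requires that exactly one of its members lie in $D$, and that this member come last.

The probe thus succeeds with conditional probability at least $0.45$. To remove the conditioning, multiply by $p_t^j$, which lies between $e^{-0.01}p^j$ and $p^j$. ∎

Different vertices may have very different probes. We let each vertex borrow the probes of vertices close to it. For $v,t\in B$, put

$$y_v(t)=\frac{p_{vt}}p,\qquad\Lambda=\frac{(m+1)\ln\rho}{\tau},\qquad Z_v=\sum_{t\in B}y_v(t)^\Lambda,\qquad\omega_v(t)=\frac{y_v(t)^\Lambda}{Z_v}.$$

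We have $y_v(t)\le1$ and $\sum_ty_v(t)\le k$. The term $t=v$ shows that $Z_v\ge\rho^{-(m+1)}$.

The *experiment at $v$ of type $i$* uses $j_i$ copies and one order $\sigma$. Choose $N\in\{1,\dots,\rho\}$ with

$$\Pr[N=\ell]=\frac1{\ell H},\qquad H=\sum_{\ell=1}^\rho\frac1\ell\ge\ln\rho.$$

Draw $t_1,\dots,t_N$ independently from $\omega_v$, and run the probes of those that have type $i$. If any succeed, output the earliest of their outputs. The experiment reads at most $\rho(\rho^3+\rho+1)\le R-3$ vertices. Define

$$x_v^i(s)=p^{-j_i}\Pr[v\in D\text{ and the experiment outputs }s],\qquad x_v=\frac1{m+1}\sum_{i=1}^{m+1}x_v^i.$$

Since outputs belong to $D$ and $j_i\ge L$,

$$\|x_v\|\le1\qquad\text{and}\qquad x_v(s)\le y_v(s)^L.\tag{6}$$

**Lemma 2.5.** *If $v\in B$ and $q_v\ge\eta p_v/2$, then $\sum_{s:\,v\in A_s}x_v(s)\ge1/(6(m+1))$.*

*Proof.* Call $t$ *near* if $y_v(t)\ge e^{-2\tau}$. The other vertices have total $\omega_v$-probability at most

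$$ke^{-2\tau(\Lambda-1)}\rho^{m+1}\le e^{2\tau}/\rho\le1/2.$$

Fix $N,t_1,\dots,t_N$ with $t_1$ near. Let $i$ be the type of $t_1$, and put $j=j_i$. Then

$$\Pr[t_1\in D,\ v\notin D]\le(1-e^{-2\tau J})p^j\le0.02\,p^j.$$

By (3), with probability at least $0.38\,p^j$ we have $v\in D$ and the experiment has an output.

Suppose that $v\in D$ and the output $s$ has $v\notin A_s$. There are two possibilities.

- No copy has $v\in Y$. This has probability at most $(p_v-q_v)^j\le e^{-\eta j/2}p^j\le0.02\,p^j$.
- Some copy has $v\in Y$ and $s\in X$, where $q_{sv}<\theta p$. Given $\sigma$, there are at most $\rho^4$ candidates $s$. The other copies contain $v$, so this has probability at most $j\rho^4\theta p^j\le0.02\,p^j$.

Probability at least $p^j/3$ remains. Since $t_1$ is near with probability at least $1/2$, summing over the types proves the lemma. ∎

The weights $\omega_v$ vary with $v$ at a rate proportional to $\ln\rho$. The harmonic distribution of $N$ cancels this logarithm, because it is almost unchanged when samples are deleted at random.

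**Lemma 2.6.** *For $u,v\in B$, we have $\|x_u-x_v\|\le6\kappa\Delta$, where $\Delta=d(u,v)/p$.*

*Proof.* By (6) we may assume $\kappa\Delta<1$. By symmetry it suffices to prove, for each type $i$, that

$$\sum_s\big(x_v^i(s)-x_u^i(s)\big)_+\le3\kappa\Delta.\tag{7}$$

Put $j=j_i$ and $\alpha=e^{-9\Lambda\Delta}=\rho^{-\kappa\Delta}$. Thus $\alpha\ge1/\rho$.

*Comparing the weights.* We have $|y_u(t)-y_v(t)|\le\Delta\le1/4$. Let $\gamma=e^{-4\Lambda\Delta}\le(1-2\Delta)^\Lambda$. If $y_v(t)\ge1/2$, then $y_u(t)^\Lambda\ge\gamma y_v(t)^\Lambda$. Otherwise,

$$y_v(t)^\Lambda-y_u(t)^\Lambda\le\Lambda\Delta\,y_v(t)^{\Lambda-1}\le4\Lambda2^{-\Lambda}\Delta\,y_v(t).$$

Also $4\Lambda2^{-\Lambda}\le e^{-\Lambda/2}\le\rho^{-50(m+1)}$. Summing over $t$ gives

$$\sum_t\big(\gamma y_v(t)^\Lambda-y_u(t)^\Lambda\big)_+\le\rho^{-2}\Delta\min(Z_u,Z_v).\tag{8}$$

Exchanging $u$ and $v$ in (8) shows that $\gamma Z_u\le(1+\Delta)Z_v$. Since $\alpha\le\gamma^2/(1+\Delta)$, we obtain $\alpha\omega_v(t)\le\gamma y_v(t)^\Lambda/Z_u$. Dividing (8) by $Z_u$ now gives

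$$\sum_t\big(\alpha\omega_v(t)-\omega_u(t)\big)_+\le\rho^{-2}\Delta.$$

Choose a probability vector $\omega^*$ with $\min(\omega_v,\omega_u/\alpha)\le\omega^*\le\omega_u/\alpha$. Its total variation distance from $\omega_v$ is at most $\rho^{-2}\Delta/\alpha\le\Delta/\rho$. Moreover, $\omega_u=\alpha\omega^*+(1-\alpha)\omega'$ for some probability vector $\omega'$.

We pass from $x_v^i$ to $x_u^i$ in four steps, and bound the contribution of each to (7). Throughout we use $\Pr[v\in D]\le p^j$.

*Step 1: replace $\omega_v$ by $\omega^*$.* There are at most $\rho$ samples, so this contributes at most $\Delta$.

*Step 2: delete samples.* Generate $N$ samples from $\omega_u$ by marking each with probability $\alpha$, and drawing marked samples from $\omega^*$ and unmarked ones from $\omega'$. Let $N'$ be the number of marked samples. For $1\le\ell\le\rho$,

$$\Pr[N'=\ell]\le\frac1{\ell H}\sum_{b\ge\ell}\binom{b-1}{\ell-1}\alpha^\ell(1-\alpha)^{b-\ell}=\frac1{\ell H}=\Pr[N=\ell].$$

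The total variation distance between the laws of $N$ and $N'$ is therefore

$$\Pr[N'=0]\le\frac1H\sum_{b\ge1}\frac{(1-\alpha)^b}{b}=\frac{\ln(1/\alpha)}H\le\kappa\Delta.$$

Given $N'$, the marked samples are independent draws from $\omega^*$. Using them in place of $N$ draws from $\omega^*$ contributes at most $\kappa\Delta$.

*Step 3: include the unmarked samples.* Suppose the marked samples already produce an output. It can change only if an unmarked probe finds an earlier vertex of $D$. Unmarked samples exist with probability at most $\rho(1-\alpha)\le\rho\kappa\Delta\ln\rho$. Given all samples and marks, (4) applied to each marked probe bounds the probability of a change by $\rho\cdot\rho^{-3}p^j$. This step contributes at most $\kappa\Delta$.

*Step 4: replace the event $v\in D$ by $u\in D$.* This contributes at most $p^{-j}(p_v^j-p_{uv}^j)\le j\Delta$.

We have arrived at $x_u^i$, and the total contribution is at most $(1+2\kappa+J)\Delta\le3\kappa\Delta$. ∎

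*Proof of Lemma 2.1.* Choose $\xi$ uniformly from $[0,1)$. The bands with $p=e^{\tau(\ell+\xi)}$, $\ell\in\mathbb Z$, partition the vertices with $p_v>0$. Construct $x_v$ within the band of $v$, and extend it by zero. Define

$$g_v(s)=\min\Big\{1,\Big(\frac{2p_{sv}}{\theta p_s}-1\Big)_+\Big\},\qquad z_v(s)=p_v\,g_v(s)\,\mathbb E_\xi[x_v(s)].$$

Set $z_v=0$ if $p_v=0$. The factor $g_v(s)$ vanishes when $v\notin A_s^+$ and equals $1$ when $v\in A_s$. Assertions 1 and 2 follow from (6) and Lemma 2.5.

For assertion 3, assume $p_u\le p_v$ and write $d=d(u,v)$, so that $p_v-p_u\le d$. If $p_u=0$, then $\|z_u-z_v\|\le p_v=d$. Otherwise $u$ and $v$ fall in different bands with probability at most $\min\{1,\tau^{-1}\ln(p_v/p_u)\}$. These values of $\xi$ contribute at most

$$(p_v-p_u)+\frac{2p_u}{\tau}\ln\frac{p_v}{p_u}\le(1+200J)\,d$$

to $\|z_u-z_v\|$.

When $u$ and $v$ share a band, the vectors being averaged differ in norm by at most

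$$(p_v-p_u)+p\,\|x_u-x_v\|+p\sum_{s\in B}\min\{x_u(s),x_v(s)\}\,|g_u(s)-g_v(s)|.$$

By Lemma 2.6 the first two terms total at most $(1+6\kappa)d$. In the last term, $|g_u(s)-g_v(s)|\le4d/(\theta p)$, and this difference vanishes unless $y_u(s)<\theta$ or $y_v(s)<\theta$. By (6), the sum of $\min\{x_u(s),x_v(s)\}$ over those $s$ is at most $2k\theta^{L-1}\le2\theta$. The last term is therefore at most $8d$. Altogether,

$$\|z_u-z_v\|\le(10+200J+6\kappa)\,d\le7\kappa\,d.\qquad∎$$

## 3 Applications

Throughout this section, $K=K(\epsilon,\eta)$ is the constant from Section 2.1. It is far too large for practical use, and we have not tried to optimize it.

### 3.1 Small sets and unbalanced quotient cuts

**Theorem 3.1.** *Fix $\epsilon\in(0,1]$ and $\eta\in(0,1/2)$, and let $k$ be an integer with $\phi_k<\infty$.*

1. *A $(Kk^{1+\epsilon},2K\phi_k)$-sparse set can be found in time $n^{O(k^\epsilon)}$.*
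2. *Suppose that $Kk^{1+\epsilon}\le\pi(V)/2$ and $\phi_{k^{1-\epsilon}}>2K\phi_k$. Then a set $S$ with $Q(S)\le\phi_k/(1-2\eta)$ can be found in time $n^{O(k^{2\epsilon})}$.*

*Proof.* If $\phi_k=0$, delete the edges of weight zero and return a lightest connected component. Otherwise $\phi_k$ lies between $1/k$ and the total edge weight $w(E)$. Run `Propose` with $\phi$ ranging over the powers of two in $[1/k,2w(E)]$, and keep the best result. One run has $\phi_k\le\phi<2\phi_k$. Its list is nonempty by assertion 2 of Theorem 2.1, and any member proves the first claim.

For the second claim, let $C$ attain $\phi_k$. By the gap assumption, every member of that list has weight greater than $k^{1-\epsilon}$. The cover of $C$ in Theorem 2.1 thus has at most $Kk^{2\epsilon}$ members. Apply `Improve` to every nonempty union of at most this many members that has weight at most $\pi(V)/2$. There are $n^{O(k^{2\epsilon})}$ such unions. One of them contains at least a $1-\eta$ fraction of $C$, and so satisfies Fact 1.1 with $\beta=1-2\eta$. ∎

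**Corollary 3.1.** *Fix $\beta,\delta\in(0,1)$ and $c\ge1$. Consider graphs with $\pi(V)\le n^c$ in which some minimum quotient cut has a side of weight at most $\pi(V)^{1-\beta}$. On these graphs, the minimum quotient cut can be approximated in time $2^{O(n^\delta)}$ within a factor depending only on $\beta$, $\delta$ and $c$.*

*Proof.* Apply the first part of Theorem 3.1 with $k=\lfloor\pi(V)^{1-\beta}\rfloor$, $\epsilon=\min\{\beta,\delta/(2c)\}$ and $\eta=1/4$. The output has weight at most $K\pi(V)^{1-\beta^2}$. This is at most $\pi(V)/2$ unless $\pi(V)$ is bounded by a constant, in which case we use exhaustive search. ∎

### 3.2 Partitioning into many parts

Assume that every vertex has weight at most $k$. Let $\mathrm{OPT}_k$ be the least weight of edges cut by a partition of $V$ into parts of weight at most $k$.

**Theorem 3.2.** *Fix $\epsilon\in(0,1]$ and take $\eta=1$. In time $n^{O(k^\epsilon)}$ one can find a partition into parts of weight at most $Kk^{1+\epsilon}$ that cuts edges of total weight at most $K\cdot\mathrm{OPT}_k$.*

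*Proof.* Minimize $\sum_{uv\in E}w(u,v)d(u,v)$ over local solutions with $p_v=q_v=1/n$ for all $v$. To bound the minimum, pad an optimal partition with empty parts until it has $n$ parts, and let $X=Y$ be a uniformly random part. This solution has value $2\,\mathrm{OPT}_k/n$.

Apply Lemma 2.1 to the minimizer. Every $z_v$ has norm at least $1/(6(m+1)n)$. The probability vectors $\hat z_v=z_v/\|z_v\|$ therefore satisfy

$$\tfrac12\|\hat z_u-\hat z_v\|\le\frac{\|z_u-z_v\|}{\|z_v\|}\le42\kappa(m+1)\,n\,d(u,v).$$

Permit the label $s$ at $v$ when $v\in A_s^+$. Fact 1.3 yields a labeling that cuts weight at most $168\kappa(m+1)\,\mathrm{OPT}_k\le K\cdot\mathrm{OPT}_k$. The vertices labeled $s$ lie in $A_s^+$, so their weight is at most $2k/\theta\le Kk^{1+\epsilon}$. ∎

## References

[1] A. Anand, E. Lee, J. Li, and T. Saranurak. Approximating small sparse cuts. In *STOC*, 2024. arXiv:2403.08983.

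[2] R. Andersen and K. J. Lang. An algorithm for improving graph partitions. In *SODA*, 2008.

[3] S. Arora, B. Barak, and D. Steurer. Subexponential algorithms for unique games and related problems. *J. ACM*, 62(5), 2015.

[4] S. Arora, R. Ge, and A. K. Sinop. Towards a better approximation for sparsest cut? In *FOCS*, 2013. arXiv:1304.3365.

[5] S. Arora, S. Rao, and U. Vazirani. Expander flows, geometric embeddings and graph partitioning. In *STOC*, 2004.

[6] N. Bansal, U. Feige, R. Krauthgamer, K. Makarychev, V. Nagarajan, J. Naor, and R. Schwartz. Min-max graph partitioning and small set expansion. In *FOCS*, 2011. arXiv:1110.4319.

[7] A. Broder. On the resemblance and containment of documents. In *Compression and Complexity of Sequences*, 1997.

[8] R. Carr, L. Fleischer, V. Leung, and C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *SODA*, 2000.

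[9] F. Ebrahimnejad and S. Oveis Gharan. High-dimensional expanders, the sparsest cut problem, and Steurer's conjecture. arXiv:2606.00292, 2026.

[10] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*, Chapter 6. Springer, 1988.

[11] S. B. Hopkins, T. Schramm, and L. Trevisan. Subexponential LPs approximate Max-Cut. In *FOCS*, 2020. arXiv:1911.10304.

[12] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *J. ACM*, 49(5), 2002.

[13] D. Kleitman and K. Winston. On the number of graphs without 4-cycles. *Discrete Math.*, 41, 1982.

[14] R. Krauthgamer, J. Naor, and R. Schwartz. Partitioning graphs into balanced components. In *SODA*, 2009.

[15] T. C. Kwok and L. C. Lau. Finding small sparse cuts locally by random walk. arXiv:1204.4666, 2012.

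[16] E. Lee. Partitioning a graph into small pieces with applications to path transversal. In *SODA*, 2017.

[17] OpenAI. Constant-factor hardness of uniform sparsest cut. Preprint, github.com/openai/math, 2026.

[18] L. Orecchia and Z. A. Zhu. Flow-based algorithms for local graph clustering. In *SODA*, 2014. arXiv:1307.2855.

[19] S. Oveis Gharan and L. Trevisan. Approximating the expansion profile and almost optimal local graph clustering. In *FOCS*, 2012. arXiv:1204.2021.

[20] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. In *STOC*, 2008.

[21] H. Sherali and W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.*, 3(3), 1990.
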